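# Query Reversal and the Erasure of Inseparable Priorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local pairwise comparisons are widely used to learn how a person wants a decision rule to behave. Flanigan and Si (2026) proved that they can miss some of that person's priorities entirely: deleting the *perfectly inseparable* priorities from a model leaves its forced responses unchanged, up to the noise level. We give a shorter proof, organized around the effect of reversing a query. A forced response depends only on the odd part of a single score, and perfectly inseparable priorities add an even function to that score. All of them therefore vanish at once, with an explicit change of noise level. The evidence of a perfectly *separable* priority is odd, which leads to a short proof of the companion theorem on random utility models. We then characterize the priorities that are erased under every rule aggregator, and show that reports of conflict can reveal an erased weight.

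## 1 Introduction

In participatory design and AI alignment, a learner often studies a person's values one case at a time, by asking which of two outputs a decision rule should produce at a given input. The person's priorities, however, may concern the rule as a whole. Suppose that each of several goods must go to one of two recipients, $a$ or $b$ (our running example). Someone who wants an even split cannot say who should receive one good without knowing who receives the others.

Flanigan and Si [2026], henceforth FS, model such a person by a weighted collection of *priorities* over rules. Their main theorem on the limits of local comparisons, which we call the *erasure theorem*, states that perfectly inseparable priorities have no observable effect on forced responses [FS, Theorem 3.3]. Their two other theorems describe the opposite extreme, where perfectly separable priorities reproduce standard random utility models [FS, Theorems 2.3 and 4.3].

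We prove all three by asking what happens when the two options in a query are swapped. Call a function of the query *even* if the swap preserves it, and *odd* if the swap negates it. Separable evidence is odd, perfectly inseparable evidence is even, and forced responses see only the odd part of a score. Our contributions are as follows.

**Contribution I: The Odd Case (Section 2).** We derive the equivalence with random utility models from one identity, which gives both directions and the agreement of optimal rules. The original proof constructs a score for each priority and evaluates a telescoping sum for each. Ours works with the aggregate utility and observes that a certain difference is constant.

**Contribution II: The Even Case (Section 3).** We prove the erasure theorem by taking the odd part of one equation. The original proof passes through a general class of priority aggregators, cancels one priority, transfers the result to response probabilities, and iterates. For the theorem as stated, we need neither that class nor the iteration. The same argument also covers the general class, so nothing is lost.

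**Contribution III: Balanced Priorities (Section 4).** The proof uses less than perfect inseparability. We show that the property it does use is necessary and sufficient for erasure under every rule aggregator.

### 1.1 Related Work

**Random Utility and Additivity (Contribution I).** The score-based models in question include that of Bradley and Terry [1952]. Viewing comparison data as an odd function on ordered pairs, with score differences as a special case, is standard in HodgeRank [Jiang et al., 2011]. Our constancy step is the familiar argument that two exact potentials of a game differ by a constant [Monderer and Shapley, 1996]. The constructions in Theorem 2.1 are those of FS, apart from a shift that keeps the scores nonnegative.

**Erasure (Contributions II and III).** The model, the theorems of Sections 2 and 3, and their corollaries are due to FS, and we know of no other proofs. Their proof of erasure is already elementary. In particular, the observation that a perfectly inseparable priority gives equal evidence in both directions is theirs [FS, Appendix B.3]. We reprove it in one sentence and simplify what follows it. For general priority aggregators we still unfold a definition once per deleted priority, so that extension is a shortening of their argument. No result from the literature is assumed below.

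## 2 Model

A *decision task* has a finite input set $\mathcal X$ and a finite nonempty set $\mathcal Y(x)$ of feasible outputs at each input $x$. The set of *decision rules* is $\mathcal F=\prod_{x\in\mathcal X}\mathcal Y(x)$. We write $F_{x\to y}$ for the rule that outputs $y$ at $x$ and agrees with $F$ elsewhere.

A *query* is a triple $q=(y,y';x)$ with $y,y'\in\mathcal Y(x)$, and its *reversal* is $\bar q=(y',y;x)$. A function $f$ of queries is *even* if $f(\bar q)=f(q)$ for all $q$, and *odd* if $f(\bar q)=-f(q)$ for all $q$.

### 2.1 Priority Model

A *priority model* $M=(u,\omega)$ consists of utilities $u_1,\dots,u_m:\mathcal F\to\mathbb R$ and nonnegative weights $\omega_1,\dots,\omega_m$ that sum to one. Its *aggregate utility* is $U_M=\sum_j\omega_ju_j$. FS normalize each utility to have range of length at most one, and waive this convention in their Theorem 2.3. None of our arguments uses it.

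The *gap vector* of priority $j$ at $q=(y,y';x)$ is
$$
\Delta_j(q)=\big(u_j(F_{x\to y})-u_j(F_{x\to y'})\big)_{F\in\mathcal F}.
$$
Note that $\Delta_j(\bar q)=-\Delta_j(q)$.

**Definition 2.1 (Perfect Separability and Inseparability).** Priority $j$ is *perfectly separable* if $\Delta_j(q)$ is a constant vector at every query. It is *perfectly inseparable* if, at every query with $y\ne y'$, there is a $\delta>0$ such that half the entries of $\Delta_j(q)$ equal $\delta$ and the other half equal $-\delta$. A model is perfectly separable if all its priorities are.

The restriction to $y\neq y'$ is implicit in FS, since all gaps vanish when $y=y'$.

**Example 1 (Two recipients).** Let the inputs be goods drawn from a distribution $\mathcal D$, let $\mathcal Y(x)=\{a,b\}$, and put $p_i(F)=\Pr_{x\sim\mathcal D}[F(x)=i]$. Following FS, consider
$$
u_{\rm family}=p_a,\qquad u_{\rm egal}=2\min\{p_a,p_b\}.
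$$
Take two equally likely goods and a query $(a,b;x)$. The family gap is always $1/2$, so that priority is perfectly separable. The egalitarian gap is $1$ if the other good goes to $b$ and $-1$ otherwise, so that priority is perfectly inseparable.

### 2.2 Query Response Model

A *rule aggregator* is a map $\phi:\mathbb R^{\mathcal F}\to\mathbb R$ that is *permutation-invariant* (unchanged by rearranging its arguments) and *unanimous* (it sends $(t,\dots,t)$ to $t$). With $[t]_+=\max\{t,0\}$, define the *evidence*, the *score* and the *decisiveness* by
$$
e_j(q)=\phi(\Delta_j(q)),\qquad s_M(q)=\sum_j\omega_j[e_j(q)]_+,\qquad \kappa_M(q)=s_M(q)-s_M(\bar q). \tag{1}
$$
The two directional scores of FS are $s_M^+(q)=s_M(q)$ and $s_M^-(q)=s_M(\bar q)$. They are thus one function read in two directions, and $\kappa_M$ is twice its odd part.

A *link function* is a continuous, strictly increasing map $h$ of $\mathbb R$ onto $(0,1)$ with $h(-t)=1-h(t)$. In the *zero-threshold response model* with inverse temperature $\beta>0$, the person answers $y\succ y'$ with probability
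$$
h\big(\beta\,\kappa_M(q)\big), \tag{2}
$$
and answers $y\prec y'$ otherwise. Until Section 5, "responses" refers to this model.

### 2.3 Key Preliminary: S-RUMs as the *Odd* Case

A *score-based random utility model* (S-RUM) assigns a score $V(x,y)\ge0$ to each feasible output. It answers $y\succ y'$ with probability $h\big(\beta(V(x,y)-V(x,y'))\big)$, and $y\prec y'$ otherwise.

**Theorem 2.1 (S-RUM Equivalence; FS, Theorem 2.3).** *Fix $h$ and $\beta>0$. For every $V$ there is a perfectly separable model $M$, and for every perfectly separable $M$ there is a $V$, such that:*

1. *$M$ and $V$ have the same response distribution at every query;*
2. *$U_M(F)$ and $\sum_xV(x,F(x))$ have the same maximizers on every $\mathcal F'\subseteq\mathcal F$.*

*Proof.* If $M$ is perfectly separable, unanimity makes $e_j(q)$ the common entry of $\Delta_j(q)$, so $e_j$ is odd. Since $[t]_+-[-t]_+=t$,
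$$
\kappa_M(q)=\sum_j\omega_je_j(q)=U_M(F_{x\to y})-U_M(F_{x\to y'})\qquad\text{for every }F. \tag{3}
$$
It now suffices to arrange that, for all rules and queries,
$$
U_M(F_{x\to y})-U_M(F_{x\to y'})=V(x,y)-V(x,y'). \tag{4}
$$
Indeed, (3) and (4) give the first claim. Also, (4) says that $U_M(F)-\sum_xV(x,F(x))$ is unaffected by changing one output of $F$. Such changes connect any two rules, so this difference is constant, which gives the second claim.

Given $V$, the single priority $u(F)=\sum_xV(x,F(x))$ is perfectly separable and satisfies (4). Given $M$, fix a rule $F^0$ and put $V(x,y)=U_M(F^0_{x\to y})-\min U_M\ge0$. Then (4) holds at $F^0$, and hence at every $F$ by (3). ∎

The linear version [FS, Theorem 4.3] is also immediate from (3); see Appendix A.

## 3 Erasure: Perfect Inseparability as the *Even* Case

We now turn to the main theorem. Its proof uses only the definitions above, and does not depend on Theorem 2.1.

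### 3.1 Technical Preliminaries

**Definition 3.1 (Scale-Free Indistinguishability).** Models $M$ and $M'$ are *scale-free indistinguishable* with respect to $h$ if, for every $\beta>0$, there is a $\beta'>0$ such that $M$ at $\beta$ and $M'$ at $\beta'$ have the same response distribution at every query, and the same holds with the models exchanged.

For $J\subseteq[m]$, let $W=\sum_{j\notin J}\omega_j$. The model $M^{-J}$ keeps the priorities outside $J$, with weights $\omega^{-J}=(\omega_j/W)_{j\notin J}$. If $W=0$, we take $M^{-J}$ to be the *null model*, which has one constant priority and hence zero decisiveness. We write $-j$ for $-\{j\}$.

### 3.2 Perfectly Inseparable Priorities

**Theorem 3.1 (Erasure; FS, Theorem 3.3).** *Let $M$ be any priority model and let $J$ be a set of its perfectly inseparable priorities. For every rule aggregator and every link function, $M$ and $M^{-J}$ are scale-free indistinguishable.*

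*Proof.* For $j\in J$, the vector $\Delta_j(\bar q)=-\Delta_j(q)$ is a rearrangement of $\Delta_j(q)$, so $e_j$ is even. Therefore
$$
s_M-W\,s_{M^{-J}}=\sum_{j\in J}\omega_j[e_j]_+ \tag{5}
$$
is even. Its odd part is zero, which says that $\kappa_M=W\kappa_{M^{-J}}$. If $W>0$, then by (2) the bijection $\beta\mapsto W\beta$ matches the responses of the two models. If $W=0$, both have zero decisiveness, and any two temperatures match. ∎

The two consequences drawn by FS follow directly. A *perfectly separable rationalization* of $M$ is a perfectly separable model that is scale-free indistinguishable from $M$. A decoder is *separable-consistent* if, given unlimited responses to every query, it returns such a rationalization whenever one exists.

**Corollary 3.2 (Decoders and Non-identification; FS, Corollaries 3.4 and 3.5).**

1. *If the priorities in $J$ are perfectly inseparable and all others are perfectly separable, then every separable-consistent decoder returns a perfectly separable rationalization of $M$.*
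2. *If $j$ is perfectly inseparable and $\omega_j<1$, then for every $\gamma\in[0,1)$ there is a model $(u,\omega')$ with $\omega'_j=\gamma$ that is scale-free indistinguishable from $M$.*

*Proof.* For the first claim, $M^{-J}$ is such a rationalization. For the second, put $\omega'_k=(1-\gamma)\,\omega_k/(1-\omega_j)$ for $k\ne j$. Deleting $j$ from either model gives $M^{-j}$, so Theorem 3.1 makes both indistinguishable from $M^{-j}$, and hence from each other. ∎

### 3.3 General Priority Aggregators

FS also allow the weighted sum in (1) to be replaced by $s_M(q)=\Phi\big((e_j(q))_j,\omega\big)$, where $\Phi$ is defined for any number of priorities. They call $\Phi$ *scale-preserving* if, for every $\omega$ and every $j$ with $\omega_j<1$, there are a constant $c>0$ and a function $A$ such that
$$
\Phi(z,\omega)=c\,\Phi(z_{-j},\omega^{-j})+A(z_j)\qquad\text{for all }z. \tag{6}
$$
In their treatment, $M^{-J}$ is defined when $W>0$ or $J=[m]$.

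**Proposition 3.3.** *In both cases, Theorem 3.1 holds for every scale-preserving $\Phi$.*

*Proof.* Suppose that $W>0$. Substituting (6) into itself, once for each element of $J$, gives
$$
s_M-C\,s_{M^{-J}}=\sum_{j\in J}A_j(e_j),
$$
where the constant $C>0$ and the functions $A_j$ do not depend on the query. The right side is even, so the proof of Theorem 3.1 applies with $C$ in place of $W$. If $J=[m]$, then $s_M$ itself is even, so $\kappa_M=0$, as in the null model. ∎

## 4 Generalization: Balanced Priorities

The proof of Theorem 3.1 never used that the gaps take only two values. We now name the property that it did use.

**Definition 4.1 (Balance).** Priority $j$ is *balanced* if $-\Delta_j(q)$ is a rearrangement of $\Delta_j(q)$ at every query.

All results of Section 3 hold for balanced priorities, with the same proofs. The hypothesis cannot be weakened further.

**Proposition 4.1 (Balance Characterizes Erasure).** *Fix a link function and use the scores in (1). A priority is balanced if and only if, for every rule aggregator and every model containing that priority, deleting it gives a scale-free indistinguishable model.*

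The converse direction needs only the percentile aggregators, and is proved in Appendix B. The next example shows that balance is a strictly weaker hypothesis than perfect inseparability.

**Example 2 (Impartial priorities are erased).** Return to Example 1, with any number of goods and any $\mathcal D$. Let $\sigma F$ be the rule obtained from $F$ by exchanging $a$ and $b$ at every input. Suppose that $u(\sigma F)=u(F)$ for all $F$, as holds for $u_{\rm egal}$.

Since $(\sigma F)_{x\to a}=\sigma(F_{x\to b})$ and $(\sigma F)_{x\to b}=\sigma(F_{x\to a})$, the gap at $\sigma F$ is the negative of the gap at $F$. Thus $u$ is balanced, and it is erased. With three equally likely goods, the egalitarian gap is zero whenever the other two goods are split. In that case $u_{\rm egal}$ is erased although it is not perfectly inseparable.

## 5 Discussion

The proof also shows where an erased priority goes: it stays in the even part of the score. Twice that even part is the *valence* of FS,
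$$
r_M(q)=s_M(q)+s_M(\bar q).
$$
Valence affects responses once the person may report conflict. In the response model of FS with indifference threshold zero and conflict threshold $\tau>0$, the two decisive answers have probabilities $h\big(\beta(\pm\kappa_M-\tau r_M)\big)$. For known $h$ and $\tau$, these determine $\beta\kappa_M$ and $\beta r_M$, and hence $\kappa_M/r_M$ wherever $r_M\neq0$.

This can be enough to recover an erased weight. In Example 1 with two equally likely goods, give the family priority weight $\epsilon$ and the egalitarian priority weight $1-\epsilon$, and take $\phi=\max$. At $q=(a,b;x)$ we have $s_M(q)=1-\epsilon/2$ and $s_M(\bar q)=1-\epsilon$, so
$$
\frac{\kappa_M(q)}{r_M(q)}=\frac{\epsilon}{4-3\epsilon}.
$$
This ratio determines $\epsilon$. The zero-threshold assumption therefore cannot be dropped from the erasure theorem.

The recovery depends on the aggregator. If $\phi$ is the average, a balanced priority has zero evidence and leaves no trace in the valence either. Which of these behaviors better describes real respondents is an empirical question.

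## A Supplemental Materials from Section 2

Fix features $\psi(x,y)\in[0,1]^d$ and a nonzero $\theta\in\mathbb R^d_{\ge0}$, and let $V_\theta(x,y)=\langle\theta,\psi(x,y)\rangle$. The corresponding *linear priority model* $M$ has weights $\theta/\|\theta\|_1$ and utilities $u_j(F)=|\mathcal X|^{-1}\sum_x\psi_j(x,F(x))$. Put $c=|\mathcal X|\,\|\theta\|_1$.

**Corollary A.1 (Linear S-RUMs; FS, Theorem 4.3).** *For every $h$ and $\beta>0$, the S-RUM $V_\theta$ at $\beta$ and the model $M$ at $c\beta$ have the same responses. Moreover, $U_M(F)$ and $\sum_xV_\theta(x,F(x))$ have the same maximizers on every $\mathcal F'\subseteq\mathcal F$.*

*Proof.* By definition, $c\,U_M(F)=\sum_xV_\theta(x,F(x))$, which gives the second claim. Each $u_j$ is a sum over inputs, so $M$ is perfectly separable. Then (3) gives $c\,\kappa_M(q)=V_\theta(x,y)-V_\theta(x,y')$, which is the first claim. ∎

## B Supplemental Materials from Section 4

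*Proof of Proposition 4.1.* A balanced priority is erased, by the proof of Theorem 3.1.

Conversely, suppose that priority $j$ is always erased. Let $M$ consist of $j$ and a constant priority, each with weight $1/2$. Then $M^{-j}$ is the null model. Since $h$ is injective, indistinguishability forces $\kappa_M=0$. For every query $q$ and every rule aggregator $\phi$, the vector $z=\Delta_j(q)$ therefore satisfies
$$
[\phi(z)]_+=[\phi(-z)]_+.
$$
For each $k\le|\mathcal F|$, apply this with $\phi$ equal to the $k$-th smallest entry, which is permutation-invariant and unanimous. Because $t\mapsto[t]_+$ is nondecreasing, the entrywise positive parts of $z$ and $-z$ agree after sorting. Hence each $t>0$ occurs in $z$ exactly as often as $-t$ does, and $-z$ is a rearrangement of $z$. ∎
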